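# Saddle Escape and Marginal Stability of Unperturbed Gradient Descent for High-Dimensional Empirical Risks

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies full-batch gradient descent, with no added noise, for non-convex empirical risk minimization on the sphere when the sample size $n$ is proportional to the dimension $d$. The covariates are Gaussian outside finitely many directions, and for each label the loss is convex or concave in the prediction. We prove that within $\tilde O(\varepsilon^{-7})$ iterations, a number free of the dimension, the algorithm reaches a point where the gradient has norm at most $\varepsilon$ and at most $\varepsilon d$ Hessian eigenvalues lie below $-\varepsilon$. For the perceptron with margin $\kappa<0$ we prove that gradient descent either drives the loss to zero or approaches marginally stable states, which obey the exact relation between contacts and pressure predicted by jamming theory. We also determine the order of the number of constraints it can satisfy. It succeeds when $n/d\le 1/\Phi(\kappa)$, where $\Phi$ is the normal distribution function. For $\kappa\le-2$, one change of margin improves this by a universal factor, while the algorithm fails beyond another universal multiple of $1/\Phi(\kappa)$.

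**Key words**: Dynamical mean-field theory, gradient descent, marginal stability, negative perceptron, response function, saddle point.

**Running title**: Saddle Escape without Added Noise

## 1 Introduction

### 1.1 Background and Motivation

Non-convex empirical risks are routinely minimized by gradient descent from a random starting point. The algorithm almost surely avoids converging to a strict saddle point (Lee et al. (2016)), but it may need exponential time to pass a sequence of them (Du et al. (2017)). General polynomial bounds therefore rely on noise injected during the run (Ge et al. (2015), Jin et al. (2017)). For the unperturbed algorithm there are results for particular models, typically with enough data that the iterates track a population trajectory (see for example Chen et al. (2019)).

When $n$ is proportional to $d$, sampling fluctuations shape the landscape. Physics predicts that gradient descent then passes all saddle points having a positive fraction of unstable directions and, in glassy landscapes, ends among marginally stable states (Cugliandolo and Kurchan (1993), Franz et al. (2015), Folena and Zamponi (2023)). Predictions of algorithmic thresholds take this behavior as a working hypothesis (Sarao Mannelli et al. (2019)). Sellke (2023) proved that low temperature Langevin dynamics reaches approximate local optima in dimension-free time, and noted in his Remark 1.5 that the argument does not extend to gradient flow.

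### 1.2 Contributions

We prove the predicted escape from saddle points for a class of empirical risks, and the predicted marginal stability for the negative perceptron. As $n,d\to\infty$, a coordinate of the iterate solves a linear equation with memory, driven by Gaussian sampling noise. We show that the fundamental solution of this equation is nonnegative, supermultiplicative, and monotone in the curvature of the loss. A long stay near saddle points would then make the solution diverge, which the norm constraint forbids.

The limiting equations are known as dynamical mean-field theory. They were derived for the perceptron by Agoritsas et al. (2018), and rigorously for general losses by Celentano et al. (2021) and Gerbelot et al. (2024). Their long-time analysis has mainly concerned contracting regimes, such as the spectrally initialized one of Chen and Shen (2025). Non-crossing expansions of response functions appear in Guionnet and Mazza (2005) for Gaussian landscapes. For empirical risks the corresponding expansion has terms of both signs, and we resum it into a positive one.

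For the negative perceptron, Montanari et al. (2024) showed that, as $\kappa\to-\infty$, solutions exist up to $n/d\sim\log|\kappa|/\Phi(\kappa)$, while their linear programming algorithm has threshold $(1+o(1))/\Phi(\kappa)$. They asked how other algorithms behave and examined the threshold of gradient descent numerically. Specially designed message passing algorithms have been analyzed by El Alaoui and Sellke (2022) and Montanari and Zhou (2024). We know of no earlier guarantee of the correct order for gradient descent.

Our main results are the following.

- Unperturbed gradient descent finds an approximate local minimum in polynomial, dimension-free time, at every ratio $n/d$. No assumption is made on the population landscape. See Section 3.
- On the negative perceptron it reaches zero loss or becomes marginally stable. See Section 4.1.
- Its threshold on that problem is of order $1/\Phi(\kappa)$. With one change of margin it exceeds the linear programming threshold by a constant factor for all sufficiently negative $\kappa$. See Section 4.2.

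### 1.3 Organization

Section 2 presents the algorithm and its large sample limit. Section 3 treats saddle points, and Section 4 the negative perceptron. Proofs are collected in the appendix. A superscript $n$ marks finite sample quantities. The limit $n\to\infty$ is always taken before the number of iterations grows. We write $|\cdot|$ for Euclidean and spectral norms, and $Z$ for a standard normal variable.

## 2 Gradient descent and its large sample limit

Given observations $(x_i,y_i)$ with $x_i\in\mathbb R^{k+d}$, consider
$$\min_{|\theta|=1}\mathcal L^n(\theta),\qquad \mathcal L^n(\theta)=\frac1d\sum_{i=1}^n\ell(x_i^\top\theta,y_i),\tag{2.1}$$
and the projected gradient descent algorithm
$$\theta^n_{t+1}=\frac{\theta^n_t-\delta\nabla\mathcal L^n(\theta^n_t)}{|\theta^n_t-\delta\nabla\mathcal L^n(\theta^n_t)|}.\tag{2.2}$$
Let $\mu^n_t=\langle\theta^n_t,\nabla\mathcal L^n(\theta^n_t)\rangle$. The Riemannian gradient has norm $\gamma^n_t=|\nabla\mathcal L^n(\theta^n_t)-\mu^n_t\theta^n_t|$. The Riemannian Hessian is the compression of $\nabla^2\mathcal L^n(\theta^n_t)-\mu^n_tI$ to the tangent space. Primes on $\ell$ denote derivatives in its first argument. We impose the following conditions.

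**A0.** $\theta^n_0$ is uniform on the sphere and independent of the data. We have $n/d\to\alpha\in(0,\infty)$, with $k\ge0$, $\ell$ and $\delta$ fixed.

**A1.** The observations are i.i.d. and $x_i=(\xi_i,g_i)$, where $g_i\sim N(0,I_d)$ is independent of $(\xi_i,y_i)$. The pair $(\xi_i,y_i)$ has any fixed law with $E|\xi_i|^2<\infty$.

**A2.** For each $y$, $\ell(\cdot,y)$ is convex or concave, and with positive probability it is not affine. For some $b\ge1$, $\ell'(\cdot,y)$ is $b$-Lipschitz and $|\ell(0,y)|,|\ell'(0,y)|\le b$.

**A3.** $\ell''(\cdot,y)$ is $b$-Lipschitz.

**A4.** $0<\delta\le1/(8B)$, where $B=bK$ and $K=\alpha E|\xi|^2+(1+\sqrt\alpha)^2+1$.

The limit is described by scalar processes $\vartheta_t$ and $h_t$, which represent a rescaled coordinate of the iterate and the prediction on one observation, and by deterministic vectors $m_t\in\mathbb R^k$. Starting from $\vartheta_0\sim N(0,1)$ and $m_0=0$, set
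$$z_t\vartheta_{t+1}=\vartheta_t+\delta\sum_{u\le t}\Gamma_{tu}\vartheta_u+\delta\eta_t,\qquad z_tm_{t+1}=m_t+\delta\alpha E[f_t\xi],\tag{2.3}$$
$$h_t=\xi^\top m_t+w_t+s_t,\qquad s_t=\sum_{u<t}\rho_{tu}f_u,\qquad f_t=-\ell'(h_t,y).\tag{2.4}$$
Here $w$ and $\eta$ are centered Gaussian processes, and $w$, $\eta$, $\vartheta_0$, $(\xi,y)$ are independent. The constant $z_t>0$ makes $|m_{t+1}|^2+E\vartheta_{t+1}^2=1$. The remaining coefficients are determined recursively by
$$Ew_tw_u=E\vartheta_t\vartheta_u,\quad E\eta_t\eta_u=\alpha Ef_tf_u,\quad \rho_{tu}=\frac{\partial\vartheta_t}{\partial\eta_u},\quad \Gamma_{tu}=\alpha E\frac{\partial f_t}{\partial w_u}.\tag{2.5}$$
Put $D_t=\ell''(h_t,y)$.

Let $A$ be an $n\times d$ matrix with i.i.d. $N(0,1/d)$ entries. For a bounded random variable $D$, let $\nu[D]$ be the limiting spectral law of $A^\top\mathbf DA$, where $\mathbf D$ is a diagonal matrix of i.i.d. copies of $D$, independent of $A$ (Silverstein and Bai (1995)). If $|D|\le b$, its support lies in $[-B,B]$.

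**Proposition 2.1.** *Under A0–A4, the following hold in probability for each fixed $t$.*

*(i) The empirical law of $(x_i^\top\theta^n_u)_{u\le t}$ converges, with its second moments, to the law of $(h_u)_{u\le t}$.*

*(ii) The quantities $\mathcal L^n(\theta^n_t)$, $\mu^n_t$, $\gamma^n_t$ and $|\theta^n_{t+1}-\theta^n_t|$ converge to constants $L_t=\alpha E\ell(h_t,y)$, $\mu_t=-\alpha Eh_tf_t$, $\gamma_t$ and $v_t$.*

*(iii) The spectral law of the Riemannian Hessian converges weakly to $\nu[D_t]$ shifted by $-\mu_t$.*

This is a version of the known mean-field limit, and we claim no novelty for it.

## 3 Convergence analysis via the response function

The response function $G_{tu}$, $t\ge u$, is the fundamental solution of (2.3):
$$G_{uu}=1,\qquad z_tG_{t+1,u}=G_{tu}+\delta\sum_{j=u}^t\Gamma_{tj}G_{ju}.\tag{3.1}$$
By linearity,
$$\vartheta_t=G_{t0}\vartheta_0+\sum_{u<t}\rho_{tu}\eta_u,\qquad\rho_{tu}=\delta G_{t,u+1}/z_u.\tag{3.2}$$
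In particular $G_{t0}=E\vartheta_t\vartheta_0\le1$. The next theorem compares $G$ with the Hessian spectrum.

**Theorem 3.1.** *Assume A0–A4, and let $u<t$.*

*(i) We have $\Gamma_{tu}\ge0$, and $G_{tu}\ge G_{tj}G_{ju}\ge0$ for $u\le j\le t$.*

*(ii) With $\overline D=\max_{u\le j<t}D_j$ and $\underline D=\min_{u\le j<t}D_j$,*
$$\int(1-\delta x)^{t-u}\,d\nu[\overline D]\ \le\ G_{tu}\prod_{j=u}^{t-1}z_j\ \le\ \int(1-\delta x)^{t-u}\,d\nu[\underline D].$$

*(iii) If $e_j$ is the left endpoint of the support of $\nu[D_j]$, then $G_{tu}\le\prod_{j=u}^{t-1}(1-\delta e_j)/z_j$.*

Following Sellke (2023), call a point an *$\varepsilon$-approximate local minimum* if its Riemannian gradient has norm at most $\varepsilon$ and its Riemannian Hessian has at most $\varepsilon d$ eigenvalues below $-\varepsilon$.

**Theorem 3.2.** *Assume A0–A4. For every $\varepsilon\in(0,1/2]$ there is a deterministic*
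$$t\le CB^4\delta^{-1}\varepsilon^{-7}\log^3(4/\varepsilon),$$
*with $C$ universal, such that $\theta^n_t$ is an $\varepsilon$-approximate local minimum with probability tending to one.*

**Example 1.** Condition A1 allows arbitrary labels from a multi-index model, Gaussian mixtures, and planted non-Gaussian components. Conditions A2–A3 allow:

- logistic loss with any margin;
- correlation loss $-T(y)\sigma(h)$, with softplus $\sigma$ and bounded $T$ taking both signs;
- the projection pursuit contrasts $\pm\log\cosh h$.

Problem (2.1) is non-convex even for convex losses, because of the constraint.

**Remark 3.1.** Some exceptional eigenvalues are unavoidable in dimension-free time. Take $\ell=-h^2/2$, $k=1$ and $\xi\sim N(0,\sigma^2)$ with $\sigma$ large. Then $m_t=0$ for all $t$, and the first coordinate remains a direction of negative curvature.

**Remark 3.2.** The sign condition in A2 is used in the form $D_tD_u\ge0$. We do not treat losses whose curvature changes sign for a fixed label, such as the usual least squares loss for phase retrieval.

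## 4 The negative perceptron

The negative perceptron with random labels asks for a unit vector satisfying $x_i^\top\theta\ge\kappa$ for all $i$, where $\kappa<0$ and the labels have been absorbed into $x_i\sim N(0,I_d)$. We take $k=0$ and $\ell(h)=\frac12(\kappa-h)_+^2$, and assume A0 and A4 with $b=1$.

This loss violates A3. Our proofs of Proposition 2.1 and Theorem 3.1 cover it nonetheless, with $D_t=1\{h_t<\kappa\}$, even when the negative margin varies with $t$.

### 4.1 Marginal stability

Let $c_t=\alpha P(h_t<\kappa)$ be the number of violated constraints, or contacts, per dimension. Then $\nu[D_t]$ is the Marchenko–Pastur law $\nu_{c_t}$, where $\nu_c$ has left endpoint
$$e(c)=(\sqrt c-1)_+^2 .$$
Thus the limiting Hessian spectrum begins at $e(c_t)-\mu_t$, where
$$\mu_t=2L_t+\alpha|\kappa|Ef_t.\tag{4.1}$$

**Theorem 4.1.** *For every $\kappa<0$ and $\alpha>0$, either $L_t\to0$, or*
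$$\liminf_{t\to\infty}\,[e(c_t)-\mu_t]\ge0\qquad\text{and}\qquad\lim_{T\to\infty}\frac1T\sum_{t<T}|e(c_t)-\mu_t|=0.\tag{4.2}$$

**Remark 4.1.** In the second case $c_t=(1+\sqrt{\mu_t})^2+o(1)$ along a set of times of density one. Franz et al. (2015) derived this relation for minima of the perceptron by the replica method. For small $\mu_t$ it says that the excess number of contacts grows as the square root of the pressure.

### 4.2 The threshold of gradient descent

**Theorem 4.2.** *There are universal constants $\Delta>0$ and $C_0<\infty$ with the following properties.*

*(i) For every $\kappa<0$, $\lim_tL_t\le\frac12\big(\sqrt{\alpha\Phi(\kappa)}-1\big)_+^2$. In particular $L_t\to0$ if $\alpha\le1/\Phi(\kappa)$.*

*(ii) Let $\kappa\le-2$ and $\alpha\le(1+\Delta)/\Phi(\kappa)$. Run (2.2) with margin $\kappa+\Delta/|\kappa|$ for $t_1$ steps, and with margin $\kappa$ afterwards. For all sufficiently large $t_1$, $L_t\to0$ geometrically.*

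*(iii) Let $\kappa\le-1$ and $\alpha\ge C_0/\Phi(\kappa)$. For every schedule of negative margins and every $t$,*
$$E(\kappa-h_t)_+\ge\tfrac12E(\kappa-Z)_+ .$$

**Remark 4.2.** Vanishing loss yields exact solutions after one convex projection, as in El Alaoui and Sellke (2022). Project $\theta^n_t$ onto $\{\theta:\min_ix_i^\top\theta\ge\kappa\}$ and normalize. In cases (i) and (ii), for any $\kappa'<\kappa$ and large $t$, the result satisfies all $n$ constraints with margin $\kappa'$, with probability tending to one. See Section 5.6.

**Remark 4.3.** Part (iii) shows that, in dimension-free time, gradient descent does not close the $\log|\kappa|$ gap of Montanari et al. (2024). Its proof uses nested correlated copies, in the spirit of Huang and Sellke (2025). It may also follow from the general theory of Lipschitz algorithms for perceptrons announced by Huang, Sellke and Sun. We include it to make the comparison self-contained.

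## 5 Appendix: Proofs

The letter $C$ denotes universal constants, not necessarily the same in different formulas. For a random variable $Y$ we write $\|Y\|=(EY^2)^{1/2}$ and $\|Y\|_\alpha=\sqrt\alpha\,\|Y\|$. The design matrix is $X$, and its Gaussian block is $\sqrt d\,A$.

### 5.1 Proof of Proposition 2.1

With probability tending to one, $|X|^2\le Kd$. On this event $\nabla\mathcal L^n$ is $B$-Lipschitz and is bounded by $2B$ on the unit ball.

We use the state evolution theorem for message passing with memory (Bayati and Montanari (2011), Berthier et al. (2020), Gerbelot and Berthier (2023)) in the following form. Iterate
$$\mathbf w_t=A\boldsymbol\vartheta_t-\sum_{u<t}\rho_{tu}\mathbf f_u,\qquad\boldsymbol\eta_t=A^\top\mathbf f_t-\sum_{u\le t}\Gamma_{tu}\boldsymbol\vartheta_u .$$
Here $\mathbf f_t$ is a coordinatewise function of $(\mathbf w_u)_{u\le t}$, and $\boldsymbol\vartheta_t$ is a coordinatewise function of $(\boldsymbol\eta_u)_{u<t}$. These functions may involve i.i.d. side variables independent of $A$. They are square integrable and Lipschitz uniformly in the side variables. Let the coefficients and the Gaussian covariances be given by (2.5), with the covariances nonsingular. Then empirical averages of test functions that are pseudo-Lipschitz of order two converge in probability to their Gaussian expectations.

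Nonsingularity holds by induction. If $(w_u)_{u\le t}$ is nonsingular, then $h_t$ is a nondegenerate Gaussian given $\xi$, $y$ and $(w_u)_{u<t}$. By A2, $f_t$ lies outside the span of the earlier $f_u$. So $\eta_t$ has a nonzero innovation, and hence so does $\vartheta_{t+1}$. In particular each $h_t$ has a density.

With the functions defined by (2.3)–(2.4), the iteration is exactly the update (2.2) for $\sqrt d$ times the last $d$ coordinates, except that the normalizing factor and the first $k$ coordinates are replaced by $z_t$ and $m_t$. Couple the initial vectors by normalizing a Gaussian vector. Induction on $t$, using the Lipschitz bound, shows that these replacements change $\theta^n_t$ by $o_P(1)$. This gives (i) and (ii). It also gives convergence of the empirical law of $\ell''(x_i^\top\theta^n_t,y_i)$, by A3 or, for the perceptron, because $h_t$ has a density.

These curvatures depend on $A$ only through $2t+1$ adaptively chosen matrix-vector products. Given those products, Gaussian conditioning writes $A$ as an independent copy of itself plus a matrix of rank $O(t)$. Changes of bounded rank do not affect limiting spectral laws, which proves (iii). ∎

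**Lemma 5.1.** *At every step,*
$$|z_t-1|\le2B\delta\le\tfrac14,\quad|\mu_t|\le2B,\quad\tfrac45\delta\gamma_t\le v_t\le4B\delta,\quad z_t(1-v_t^2/2)=1-\delta\mu_t .$$
*While the loss is unchanged,*
$$L_t-L_{t+1}\ge\frac{v_t^2}{4\delta},\quad\sum_tv_t^2\le16B\delta,\quad|\mu_{t+1}-\mu_t|\le3Bv_t,\quad\|h_{t+1}-h_t\|_\alpha\le\sqrt K\,v_t .$$

Proof. We argue at finite $n$ and pass to the limit. The first line follows from the gradient bound and from the components of (2.2) along and orthogonal to $\theta^n_t$.

The point $\theta^n_{t+1}$ minimizes $\langle\nabla\mathcal L^n(\theta^n_t),\theta-\theta^n_t\rangle+|\theta-\theta^n_t|^2/(2\delta)$ on the sphere. Together with $B$-smoothness this gives the descent inequality. The risk oscillates by at most $4B$, which bounds $\sum_t v_t^2$. The last two estimates are Lipschitz bounds. ∎

### 5.2 Proof of Theorem 3.1

Fix a random sign $\sigma$. Call a sequence of random variables $(D_j)$ *admissible* if $0\le\sigma D_j\le b$ for all $j$. By A2 the actual curvatures are admissible for a sign depending on $y$, and so are their maxima and minima. For an admissible sequence define
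$$W_{tu}=\sum_{S\subset\{u,\dots,t-1\}}\ \sum_{\pi\in NC(S)}\ \prod_{I\in\pi}\Big(\alpha E\prod_{j\in I}(-\delta D_j)\Big),\tag{5.1}$$
where $NC(S)$ is the set of non-crossing partitions of $S$, and $W_{uu}=1$.

The matrices $A^\top\mathbf D_jA$, built from i.i.d. copies of $(D_j)$ independent of $A$, have limiting joint free cumulants $\alpha E\prod_j D_j$. The moment-cumulant formula (Nica and Speicher (2006)) therefore gives
$$W_{tu}=\lim_{d\to\infty}\frac1dE\operatorname{tr}\prod_{j=u}^{t-1}(I-\delta A^\top\mathbf D_jA).\tag{5.2}$$
Define the random variables
$$V_{tu}=\sum_{m\ge0}\ \sum_{u\le j_1<\dots<j_m<t}W_{t,j_m+1}(-\delta D_{j_m})W_{j_m,j_{m-1}+1}\cdots(-\delta D_{j_1})W_{j_1u},$$
where the term $m=0$ is $W_{tu}$. For $j<t$ put $\Sigma_{tj}=\delta^2\alpha E[D_tV_{t,j+1}D_j]$.

**Lemma 5.2.** *For every admissible sequence, $W$, $V$ and $\Sigma$ are nonnegative, and $W_{tu}\ge W_{tj}W_{ju}$. If any $D_j$ is increased pointwise within the admissible class, then $W_{tu}$ does not increase.*

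Proof. In the sum for $W_{t+1,u}$, the index $t$ is either absent or lies in a block $\{j_1,\dots,j_m,t\}$. In the latter case every other block lies in a single gap of this one. Hence
$$W_{t+1,u}=W_{tu}-\delta\alpha E[D_tV_{tu}].\tag{5.3}$$
Separating the smallest or the largest index in the definition of $V$ gives
$$V_{tu}=W_{tu}-\delta\sum_{j=u}^{t-1}V_{t,j+1}D_jW_{ju}=W_{tu}-\delta\sum_{j=u}^{t-1}W_{t,j+1}D_jV_{ju}.\tag{5.4}$$
Substituting the first expression into (5.3), we obtain
$$W_{t+1,u}=(1-\delta\alpha ED_t)W_{tu}+\sum_{j=u}^{t-1}\Sigma_{tj}W_{ju}.\tag{5.5}$$
The second expression in (5.4) is the variation of constants formula for (5.5) with source $-\delta D_jV_{ju}$. Therefore
$$V_{t+1,u}=(1-\delta\alpha ED_t-\delta D_t)V_{tu}+\sum_{j=u}^{t-1}\Sigma_{tj}V_{ju}.\tag{5.6}$$
The leading coefficients in (5.5) and (5.6) are positive by A4. Since $D_tD_j\ge0$, nonnegativity of $V_{t,\cdot}$ implies that of $\Sigma_{t,\cdot}$. Induction on $t$ gives $W,V,\Sigma\ge0$. Dropping from (5.5) the memory of times before $j$ gives supermultiplicativity.

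For monotonicity, note that $W_{tu}$ and $V_{tu}$ do not involve $D_t$. By (5.3) and $V_{tu}\ge0$, $W_{t+1,u}$ is nonincreasing in its last variable $D_t$. The sum (5.1) is invariant under cyclic rotation of its variables, and a rotated sequence is again admissible. So the same holds for every variable. ∎

**Proof of Theorem 3.1.** Take $(D_j)$ to be the actual curvatures and put $\Pi_t=z_0\cdots z_{t-1}$. We claim that
$$G_{tu}=W_{tu}\Pi_u/\Pi_t.\tag{5.7}$$
Suppose this holds through time $t$, so that $\rho_{tj}=\delta W_{t,j+1}\Pi_j/\Pi_t$. Differentiating (2.4) gives, for $u<t$,
$$\frac{\partial h_t}{\partial w_u}=-\rho_{tu}D_u-\sum_{u<j<t}\rho_{tj}D_j\frac{\partial h_j}{\partial w_u}.$$
By (5.4) the solution is $-\delta V_{t,u+1}D_u\Pi_u/\Pi_t$. Hence $\delta\Gamma_{tu}=\Sigma_{tu}\Pi_u/\Pi_t$ and $\Gamma_{tt}=-\alpha ED_t$. Now (3.1) becomes (5.5), which proves (5.7) at time $t+1$.

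Part (i) follows from Lemma 5.2. For (ii), replace the $D_j$ one at a time by $\overline D$ or by $\underline D$, and apply (5.2) to the resulting constant sequence. For (iii), put $q=2(t-u)$. The trace Hölder inequality in (5.2) gives
$$W_{tu}\le\prod_{j=u}^{t-1}\Big(\int(1-\delta x)^q\,d\nu[D_j]\Big)^{1/q}\le\prod_{j=u}^{t-1}(1-\delta e_j).\qquad∎$$

### 5.3 Proof of Theorem 3.2

Call a time $r$ *good* if $\gamma_r<\varepsilon$ and $\nu[D_r]((-\infty,\mu_r-\varepsilon])<\varepsilon$. By Proposition 2.1 it suffices to find a good time. Set
$$\tau=\Big\lceil\frac{12\log(4/\varepsilon)}{\delta\varepsilon}\Big\rceil,\qquad\zeta=\frac{\varepsilon^2}{24B}.$$
Divide time into blocks of length $\tau$, and suppose that the first $J$ blocks contain no good time. Call a block *quiet* if the sum of its $v_t$ is at most $\zeta$. By Cauchy–Schwarz and Lemma 5.1, at most $N=16B\delta\tau/\zeta^2$ blocks are not quiet.

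Consider a quiet block $[u,u+\tau)$. It contains a time $r$ with $v_r\le\zeta/\tau$, so $\gamma_r<\varepsilon$. Since $r$ is not good, $\nu[D_r]$ gives mass at least $\varepsilon$ to $(-\infty,\mu_r-\varepsilon]$. Let $\overline D$ be the maximum curvature over the block. By A3 and Lemma 5.1,
$$\alpha E(\overline D-D_r)\le b\sqrt{\alpha K}\,\zeta\le\varepsilon^2/24 .$$
By monotonicity of eigenvalues, $\nu[\overline D]$ stochastically dominates $\nu[D_r]$. Their means differ by $\alpha E(\overline D-D_r)$. Markov's inequality under the monotone coupling gives
$$\nu[\overline D]((-\infty,\mu_r-\varepsilon/2])\ge\varepsilon/2 .$$
Throughout the block, Lemma 5.1 also gives
$$z_t\le1-\delta\mu_r+3B\delta\zeta+4B\delta\zeta\le1-\delta\mu_r+\delta\varepsilon/4 .$$
Since $1-\delta x>0$ on the support, Theorem 3.1(ii) yields
$$G_{u+\tau,u}\ge\frac\varepsilon2\Big(\frac{1-\delta\mu_r+\delta\varepsilon/2}{1-\delta\mu_r+\delta\varepsilon/4}\Big)^\tau\ge\frac\varepsilon2\Big(1+\frac{\delta\varepsilon}6\Big)^\tau\ge2 .$$

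At any step, $G_{t+1,t}\ge(1-B\delta)/(1+2B\delta)\ge e^{-4B\delta}$. Supermultiplicativity now gives
$$1\ge G_{J\tau,0}\ge2^{J-N}e^{-4B\delta\tau N}.$$
Thus $J\le N(1+6B\delta\tau)\le CB^4(\delta\tau)^2\varepsilon^{-4}$. Multiplying by $\tau$ proves the theorem. ∎

### 5.4 Proof of Theorem 4.1

From now on we consider the perceptron, where $w_t\sim N(0,1)$ and $h_t=w_t+s_t$. Put $Q_{tu}=E\vartheta_t\vartheta_u$.

**Lemma 5.3.** *The following hold for any schedule of negative margins.*

*(a) $s_t\ge0$ and $Q_{tu}=G_{t0}G_{u0}+\alpha Es_ts_u$.*

*(b) $G_{tu}\le1$.*

*(c) The distribution function $F_t$ of $h_t$ is log-concave, and $F_t\le\Phi$.*

Proof. Part (a) follows from (3.2), since $\rho_{tu}\ge0$ and $f_u\ge0$. It also shows that $Q_{tu}\ge0$, $E\eta_t\vartheta_u\ge0$ and $F_t\le\Phi$.

For (b), multiply (2.3) by $\vartheta_u$ and take expectations. All coefficients and terms are nonnegative, once $\Gamma_{tt}$ is combined into $1+\delta\Gamma_{tt}$. Comparison with (3.1) gives $G_{tu}\le Q_{tu}\le1$.

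For (c), note that $s_t$ solves (2.3) with source $f_t$ and initial value zero. With the current margin $\kappa$,
$$z_ts_{t+1}=(1-\delta c_t)s_t+\delta(\kappa-w_t-s_t)_++\delta\sum_{u<t}\Gamma_{tu}s_u .$$
The right side is jointly convex. It is nondecreasing in each of $s_0,\dots,s_t$, because $\delta(1+c_t)\le1$. By induction $s_t$, and hence $h_t$, is a convex function of the Gaussian vector $w$. Marginals of log-concave functions are log-concave (Prékopa (1973)), which gives (c). ∎

**Proof of Theorem 4.1.** Suppose that $L_t\downarrow L_\infty>0$. Since $f_t\le|w_t|$, the Paley–Zygmund inequality gives $a_0,p_0>0$ with $F_t(\kappa-a_0)\ge p_0$ for all $t$. By log-concavity the $F_t$ are uniformly Lipschitz on $[\kappa-a_0/2,\infty)$. As $v_t\to0$, it follows that $E|D_{t+1}-D_t|\to0$.

Take any sequence of times tending to infinity along which $c_t\to c$ and $\mu_t\to\mu$. Theorem 3.1(ii) and Lemma 5.1 give, for every fixed $j$,
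$$G_{t,t-j}\to\int\Big(\frac{1-\delta x}{1-\delta\mu}\Big)^j\,d\nu_c(x).\tag{5.8}$$
By Lemma 5.3(b) these integrals are at most one for all $j$, so $\mu\le e(c)$. This proves the first assertion of (4.2). By (4.1) we have $\mu\ge2L_\infty>0$, so also $c>1$.

Put $\lambda_t=(1-\delta e(c_t))/z_t$. We have shown that $\limsup_t\log\lambda_t\le0$. The second assertion therefore follows once we prove
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\log\lambda_t\ge0 .$$
Suppose not. Then for some $a>0$ the partial sums of $\log\lambda_t+a$ are unbounded below, and so attain a new minimum at infinitely many times $t$. At those times Theorem 3.1(iii) gives
$$G_{tu}\le e^{-a(t-u)}\qquad\text{for all }u\le t.\tag{5.9}$$
Pass to a subsequence of them on which $c_t\to c$ and $\mu_t\to\mu$. By (5.8), (5.9) and dominated convergence,
$$\sum_{u<t}\rho_{tu}\to\chi:=\int\frac{d\nu_c(x)}{x-\mu}\le\int\frac{d\nu_c(x)}{x-e(c)}=\frac1{\sqrt c-1}.\tag{5.10}$$

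Since $\|f_{t-j}-f_t\|\to0$ for fixed $j$, we get $\|s_t-\chi f_t\|\to0$. Write $Y_t=\kappa-w_t-(s_t-\chi f_t)$. Then $f_t=(Y_t-\chi f_t)_+$, that is, $f_t=(Y_t)_+/(1+\chi)$. Consequently $c=\alpha\Phi(\kappa)$.

By (5.9), $G_{t0}\to0$. By (5.10), $\chi/(1+\chi)\le c^{-1/2}$. Lemma 5.3(a) therefore gives
$$1=\lim\alpha Es_t^2=\alpha\Big(\frac\chi{1+\chi}\Big)^2E(\kappa-Z)_+^2\le\frac{E(\kappa-Z)_+^2}{\Phi(\kappa)} .$$
This is impossible, because $E(\kappa-Z)_+^2=\Phi(\kappa)+\kappa E(\kappa-Z)_+<\Phi(\kappa)$ for $\kappa<0$. ∎

### 5.5 Proof of Theorem 4.2

**Lemma 5.4.** *Suppose that the current margin $\kappa$ satisfies $\alpha\Phi(\kappa)\le2$, and that $c_t\le c_*:=1/1536$. Then $\gamma_t\ge\|f_t\|_\alpha/2$.*

Proof. The number $\gamma_t$ is the norm of the component of $\eta_t+\sum_u\Gamma_{tu}\vartheta_u$ orthogonal to $\vartheta_t$. We have $\|\eta_t\|=\|f_t\|_\alpha$, and
$$0\le E\eta_t\vartheta_t=\alpha Ef_ts_t\le\alpha E[f_t(\kappa-w_t)].$$
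By Gaussian integration by parts, $\sum_u\Gamma_{tu}w_u$ is the projection of $\alpha f_t$ on the span of $w$. So the component of $\sum_u\Gamma_{tu}\vartheta_u$ orthogonal to $\vartheta_t$ either vanishes or has norm $\alpha Ef_tZ$, for some standard normal $Z$ independent of $w_t$.

For $Y=\kappa-w_t$ and for $Y=Z$ we have $E[Y^4\mid w_t<\kappa]\le3$. Since $f_t>0$ implies $w_t<\kappa$, Hölder's inequality gives
$$\alpha E|f_tY|\le(6c_t)^{1/4}\|f_t\|_\alpha\le\|f_t\|_\alpha/4 .$$
The triangle inequality completes the proof. ∎

**Proof of (i).** Combine (4.1), Theorem 4.1 and the bound $c_t\le\alpha\Phi(\kappa)$ from Lemma 5.3(c). ∎

**Proof of (ii).** Let $\beta=|\kappa|$, $\Delta\le1/10$ and $\kappa_1=\kappa+\Delta/\beta$. Mills' inequality $(\log\Phi)'(x)\le|x|+1/|x|$, valid for $x<0$, gives $\alpha\Phi(\kappa_1)\le e^{3\Delta}\le2$. Hence $e(\alpha\Phi(\kappa_1))\le4\Delta^2$. We first show that, for all large $t_1$,
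$$\|(\kappa_1-h_{t_1})_+\|_\alpha\le C\Delta^2/\beta.\tag{5.11}$$
This is clear if the loss of the first phase tends to zero. Otherwise Theorem 4.1 gives $1\le c_t\le2$ and $\mu_t\le5\Delta^2$ for large $t$. By (4.1), $m:=E[f_t\mid f_t>0]\le10\Delta^2/\beta$.

The function $x\mapsto P(f_t>x\mid f_t>0)$ is log-concave, equals one at zero, and is at most $1/2$ at $2m$. It is therefore at most $2^{-x/(2m)}$ for $x\ge2m$. So $E[f_t^2\mid f_t>0]\le Cm^2$, which proves (5.11).

For $t\ge t_1$ let $a_t=\|f_t\|_\alpha=\sqrt{2L_t}$, now computed with margin $\kappa$. By (5.11), $a_{t_1}\le C\Delta^2/\beta$. Whenever $c_t\le c_*$, Lemmas 5.1 and 5.4 give
$$a_t(a_t-a_{t+1})\ge L_t-L_{t+1}\ge v_t\gamma_t/5\ge v_ta_t/10 .$$
It follows that
$$v_t\le10(a_t-a_{t+1}),\qquad a_{t+1}\le(1-\delta/25)a_t.\tag{5.12}$$

It remains to show by induction that $c_t\le c_*$ for all $t\ge t_1$. If this holds on $[t_1,t)$, then (5.12) gives $r:=\|\vartheta_t-\vartheta_{t_1}\|\le C\Delta^2/\beta$. On the event $h_t<\kappa$ we have $w_t<\kappa$ and
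$$\Delta/\beta\le(\kappa_1-h_{t_1})_++|s_t-s_{t_1}|+|w_t-w_{t_1}| .$$
Lemma 5.3(a) gives $\|s_t-s_{t_1}\|_\alpha\le r$. Also $w_t-w_{t_1}=r^2w_t/2+r'Z$, with $0\le r'\le r$ and $Z$ independent of $w_t$. Taking norms on that event, we obtain
$$\sqrt{c_t}\,\Delta/\beta\le C\Delta^2/\beta+r+\sqrt2\,[r^2(\beta+1)/2+r]\le C\Delta^2/\beta .$$
Thus $c_t\le C\Delta^2\le c_*$ for a sufficiently small universal $\Delta$. ∎

**Proof of (iii).** Fix $t$. Let $Q$, $g=(G_{u0})$, $w$ and $s$ be indexed by $0,\dots,t$. For $0\preceq R\preceq Q$, split $w=w'+w''$ into independent Gaussian vectors with $w'\sim N(0,R)$, and define
$$\Psi(R)=gg^\top+\alpha E\big[E(s\mid w')E(s\mid w')^\top\big].$$
This map is continuous, and monotone by Jensen's inequality. By Lemma 5.3(a), $\Psi(Q)=Q$.

Since $s_u$ depends only on $w_0,\dots,w_{u-1}$, the $(u,v)$ entry of $\Psi(R)$ depends only on the entries $R_{u'v'}$ with $u'<u$ and $v'<v$. Hence, for $\lambda\in[0,1]$, the map $\lambda\Psi$ has the unique fixed point $R^\lambda=(\lambda\Psi)^{t+1}(0)$. It increases continuously from $R^0=0$ to $R^1=Q$, and satisfies $\Psi(R^\lambda)\succeq R^\lambda$.

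Let $J=\lceil\kappa^2\rceil$, and choose $1=\lambda_0>\dots>\lambda_J=0$ with $R^{\lambda_j}_{tt}=q_j:=1-j/J$. Write $w$ as a sum of independent Gaussian vectors with covariances $R^{\lambda_j}-R^{\lambda_{j+1}}$, $0\le j<J$. Let $\mathcal F_j$ be generated by the summands with index at least $j$. Put $M_j=E(s_t\mid\mathcal F_j)$ and $M_{J+1}=0$. Then
$$\|s_t-M_j\|_\alpha^2=1-\Psi(R^{\lambda_j})_{tt}\le j/J,\qquad\|M_J\|_\alpha\le1 .$$
It follows that $\|M_j-M_{j+1}\|_\alpha^2\le(j+1)/J$ for $0\le j\le J$.

Let $\mathcal A=\{w_t<\kappa\}$. The quantity $\|P(\mathcal A\mid\mathcal F_j)\|^2$ is the probability that two standard normals with correlation $q_j$ are both below $\kappa$. Considering their sum, and using that $e^{x^2/2}\Phi(-x)$ decreases, we bound it by
$$\Phi\big(\kappa\sqrt{2/(1+q_j)}\big)\le\Phi(\kappa)e^{-\kappa^2(1-q_j)/4}\le\Phi(\kappa)e^{-j/8}.$$
Therefore
$$Es_t1_{\mathcal A}=\sum_{j=0}^JE\big[(M_j-M_{j+1})P(\mathcal A\mid\mathcal F_j)\big]\le\frac C{|\kappa|}\sqrt{\frac{\Phi(\kappa)}\alpha}.$$
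By Mills' inequality,
$$E(\kappa-Z)_+\ge\frac{\Phi(\kappa-1/|\kappa|)}{|\kappa|}\ge\frac{e^{-3}\Phi(\kappa)}{|\kappa|}.$$
Finally $E(\kappa-h_t)_+\ge E(\kappa-Z)_+-Es_t1_{\mathcal A}$. The claim follows once $\alpha\Phi(\kappa)$ exceeds a universal constant. ∎

### 5.6 Proof of the claim in Remark 4.2

Fix $a\in(0,1/2)$, and let $\theta$ be a unit vector with $\mathcal L^n(\theta)\le\epsilon$. By convex duality, the distance from $(1-a)\theta$ to the polytope $\{X\theta\ge\kappa\mathbf 1\}$ equals
$$\sup_{\lambda\ge0,\ |\lambda|=1}\frac{\langle\lambda,\kappa\mathbf 1-(1-a)X\theta\rangle_+}{|X^\top\lambda|},$$
with $0/0=0$. The inner product is at most $\sqrt{2\epsilon d}-a|\kappa|\,\|\lambda\|_1$. So only unit vectors with $\|\lambda\|_1\le\sqrt{2\epsilon d}/(a|\kappa|)$ contribute.

For every $M>0$, the Gaussian width of this set is at most
$$\frac{M\sqrt{2\epsilon d}}{a|\kappa|}+\sqrt{nE(|Z|-M)_+^2}.$$
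This is below $\sqrt d/4$ if $M$ is large and then $\epsilon$ is small. By Gordon (1988), the minimum of $|X^\top\lambda|$ over a set of unit vectors is at least $\sqrt d$ minus its Gaussian width, up to $o_P(\sqrt d)$. Thus, with probability tending to one, the distance is at most $2\sqrt{2\epsilon}$ for all such $\theta$. This is at most $a$ for small $\epsilon$.

The projection of $\theta$ onto the polytope then has norm at least $1-2a$. After normalization all its margins are at least $\kappa/(1-2a)$, which exceeds $\kappa'$ for small $a$. ∎
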